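# Zeroth-Order Feedback Optimization with Low-Dimensional Convex Interactions: $T^{3/5}$ Regret per Agent for Every Interaction Pattern

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies cooperative agents that apply one joint action per round and pay for every action they try. Each agent observes one noisy value of its own cost and of its own share of the coupled constraints. We assume that every local function is bounded, is convex, and depends on at most $s$ known linear forms of the joint action. The functions may be nonsmooth and may vary obliviously with time. The noise is bounded, centered and independent of the actions. The agents share a random seed, and their computation is not restricted.

On a communication network of diameter $D$, we bound the expected regret per agent, plus a penalty on the cumulative constraint violation, by
$$\min\big\{(D+1)^{2/5}T^{3/5},\ w^{1/3}\sqrt{(D+1)T}\big\},$$
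up to a factor polynomial in $s$, in the penalty weight and in the logarithm of the problem size. Here $w$ is the branch-width of the interaction pattern. The first bound holds for every pattern and is below the $T^{2/3}$ rate of explore-then-commit. The second is optimal in $T$ and $D$, up to logarithms, for bounded $s$ and $w$. Whether $3/5$ is optimal for general patterns remains open.

## 1 Introduction

In feedback optimization, agents tune a running system whose model they do not know. Tang, Ren and Li [1] studied the setting in which each agent controls one block of the joint action and measures a cost affected by the others. Duan and Tang [2] added coupled constraints. For smooth functions and exact two-point measurements, they obtained an oracle complexity of $O(d/\epsilon^2)$ times network factors, where $d$ is the total dimension. With noisy measurements, the bounds of [1] for convex problems are of order $d^2/\epsilon^3$ to $d^2/\epsilon^4$.

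On a running system the experiments themselves are costly, so a natural measure of performance is regret. The one-point gradient method has regret of order $T^{3/4}$ [3]. Distributed one-point methods with coupled constraints also achieve sublinear regret [4]. The optimal order $\sqrt T$ for bandit convex optimization was reached in [5, 6], and second-order methods [7, 8] have since brought the bound to $\tilde O(d^{3/2}\sqrt T)$ [9, 10]. A polynomial factor in $d$ is unavoidable when only the total cost is observed [10]. For a large system, such bounds say nothing until $T$ is a power of the number of agents.

A multi-agent system reports every local cost, however, and each cost typically involves few variables. This structure has been exploited for linear costs [11], and for convex costs with exact subgradients that can be queried separately [12]. It is harder to exploit here. The same perturbation must inform all agents at once, and it must do so without raising their total cost. This leads to the question of how small the regret per agent can be when no polynomial factor in the dimension is allowed.

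### 1.1 Our Contributions

We work under Assumptions 1–3 below, with shared randomness and unrestricted computation. In this summary we suppress polynomial factors in $s$, logarithmic factors, the penalty weight and the network diameter.

First, we prove regret $T^{3/5}$ for every interaction pattern. The pattern may contain expanders and variables shared by many agents, and the constraint functions may couple different agents' actions. We know of no earlier bound in this generality with an exponent below $2/3$. Even a dimension-free method with optimal sample complexity $\epsilon^{-2}$ would give only $T^{2/3}$ by exploring and then committing.

Second, we prove regret $w^{1/3}\sqrt T$ for patterns of branch-width $w$. This gives $\sqrt T$ for patterns of bounded treewidth, $n^{1/6}\sqrt T$ for planar grids of $n$ agents, and $d^{1/3}\sqrt T$ in all cases.

The main new device is a regularizer that chooses the joint perturbation together with the iterate. If estimation noise could move the iterate a long way, that movement would itself supply a better perturbation. Lemma 4 turns this observation into a stability bound.

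Several tools are borrowed. Entropies of marginals come from combinatorial semi-bandits [11], weighted entropies from [13], and our weights from Lewis's position [14]. Estimating a minorant of a convex loss follows [6, 7]. Lemma 3 uses Pisier's Gaussian rotation [15]. The dual update follows [16], and the treatment of delays follows [17].

## 2 Problem Formulation

There are $n$ agents on a connected communication graph of diameter $D$. They exchange messages with their neighbors once per round and share a random seed. Agent $i$ controls $x^i\in\mathbb R^{d_i}$. The joint action $x=(x^1,\dots,x^n)\in\mathbb R^d$ must lie in a known compact convex set $\mathcal X$.

In round $t=1,\dots,T$ the agents apply $x_t\in\mathcal X$. Agent $i$ then observes noisy values of
$$f_{t,i}(P_ix_t)\in\mathbb R\qquad\text{and}\qquad g_{t,i}(P_ix_t)\in\mathbb R^m .$$
The matrices $P_i$ are known, while the functions are unknown and fixed in advance. Call $x\in\mathcal X$ *admissible* if $\sum_i g_{t,i}(P_ix)\le0$ for all $t$. The regret and the violation per agent are
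$$\mathrm{Reg}(x)=\frac1n\sum_{t,i}\big[f_{t,i}(P_ix_t)-f_{t,i}(P_ix)\big],\qquad
\mathrm{Vio}=\Big\|\Big[\frac1n\sum_{t,i}g_{t,i}(P_ix_t)\Big]_+\Big\|.$$

Let $N\ge\max\{3,n,d,T\}$ be a size parameter, which will enter only through $\log N$. Let $\mathbb B$ be the Euclidean unit ball.

**Assumption 1.** Each $P_i\in\mathbb Z^{s_i\times d}$ has full row rank, with $1\le s_i\le s\le d$ and entries at most $N$ in absolute value. We have $N^{-1}\mathbb B\subseteq\mathcal X\subseteq N\mathbb B$. Moreover, $x\in\mathcal X$ whenever $P_ix\in P_i\mathcal X$ for all $i$.

**Assumption 2.** Each $f_{t,i}$ and each component of $g_{t,i}$ is convex on $P_i\mathcal X$, and $|f_{t,i}|\le1$, $\|g_{t,i}\|\le1$.

**Assumption 3.** The noise on each cost and on each constraint vector has mean zero and norm at most one. It is independent across rounds and independent of the random seed. It may be arbitrarily correlated across agents.

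*Remark 1.* The last condition of Assumption 1 holds for $\mathcal X=\prod_i\mathcal X_i$ when $P_ix$ includes $x^i$. It also allows known coupled inequalities that must hold in every round, provided each normal vector is a row of some $P_i$. Unlike [2], we require every local cost to be convex, and not only their average. We require no smoothness or Lipschitz constant.

For a set $I$ of agents, let $V_I$ be the span of the rows of $P_i$, $i\in I$, and put
$$\mathrm{cut}(I)=\dim V_I+\dim V_{I^c}-d .$$
The *branch-width* $w$ is the least positive integer with the following property. Some tree of maximum degree three has the agents as its leaves, and each of its edges separates a set $I$ with $\mathrm{cut}(I)\le w$.

Always $w\le d$. Suppose the $P_i$ select coordinates, and the graph joining coordinates used by a common agent has treewidth $k$. Then $w\le k+1$ [18]. Adding $k'$ shared linear forms, such as aggregate loads, raises $w$ by at most $2k'$.

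## 3 Algorithm Design

We first describe the algorithm as if all observations were shared immediately. Let $c_0$ be a sufficiently large absolute constant, and set
$$\ell=\lceil c_0s\log N\rceil,\qquad r=\frac1{4\ell},\qquad \gamma=\ell^{-13},\qquad h(p)=p\log(e/p).$$

Let $\mathcal L=\mathcal X\cap N^{-3}\mathbb Z^d$ and $\mathcal N_i=P_i\mathcal L$, so that $|\mathcal N_i|\le(3N^6)^s$. For each $i$ and each $u\in\mathcal N_i$, choose one preimage of $u$ in $\mathcal L$. Let $\pi^0$ be the uniform mixture of these choices.

The algorithm maintains a distribution $\pi\ge\pi^0/T$ on $\mathcal L$. Write $\mu$ for its mean, $p_i$ for its image under $P_i$, and $\mu_i=P_i\mu$. Then $p_i(u)\ge e^{1-\ell}$, and hence
$$p_i(u)\le h(p_i(u))\le\ell\,p_i(u).\tag{1}$$

The design has three ingredients.

**1. Local geometry from a weighted entropy.** With $\tilde u=(1,u)$, define
$$\Phi_i(p_i)=\min_{Q\succ0}\ \sum_{u\in\mathcal N_i}h(p_i(u))\,\|Q\tilde u\|-\log\det Q .$$
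At the minimizer, put
$$a_i(u)=\|Q\tilde u\|,\qquad S_i=\sum_u\frac{h(p_i(u))}{a_i(u)}(u-\mu_i)(u-\mu_i)^T,\qquad L_i=S_i^{-1/2}P_i .$$
We write $\bar u=S_i^{-1/2}(u-\mu_i)$ for the local coordinates of $u$. Let $\chi_i(u)$ be the vector $\frac{h(p_i(u))}{p_i(u)a_i(u)}\bar u$ minus its mean under $p_i$.

**2. A perturbation chosen together with the iterate.** Each agent has a standard Gaussian vector $z_i\in\mathbb R^{s_i}$. These vectors are independent, and they perturb the joint action through a matrix $U=[U_1,\dots,U_n]$ with $U_i\in\mathbb R^{d\times s_i}$. The matrix $M_i=P_iU_i$ measures how the variables of agent $i$ respond to its own $z_i$.

Let $\mathcal Q$ be the set of pairs $(\pi,U)$, with $\pi\ge\pi^0/T$, for which there are row vectors $v_i(u)$ satisfying
$$\sum_uv_i(u)=0,\qquad\sum_uu\,v_i(u)=P_iU,\qquad\|v_i(u)\|\le h(p_i(u))\qquad\text{for all }i,u.\tag{2}$$
Put $\Psi(U)=\sum_i\log\det\frac12(M_i+M_i^T)$, with value $-\infty$ unless all these symmetric parts are positive definite. In round $t$, the pair $(\pi,U)$ minimizes over $\mathcal Q$ the convex function
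$$J_t(\pi,U)=\eta\sum_{\tau<t}\sum_i\langle c_{\tau,i},p_i\rangle-\sum_i\Phi_i(p_i)-\Psi(U).\tag{3}$$

The functions $c_{\tau,i}:\mathcal N_i\to\mathbb R$ are loss estimates, built as follows. Given a dual variable $y_t\ge0$ with $\|y_t\|\le C$, let
$$\psi_i=\frac{f_{t,i}+\langle y_t,g_{t,i}\rangle}{1+C},$$
and let $Y_i$ be its observed noisy value. Thus $|\psi_i|\le1$ and $|Y_i|\le2$. For a scale $b\in(0,1]$, an *ordinary round* uses the proposal and estimate
$$X=\mu+b\gamma Uz,\qquad c_{t,i}(u)=\frac{1-b}{b\gamma}\,Y_i\,\langle M_i^{-1}z_i,\,u-\mu_i\rangle.\tag{4}$$

**3. Occasional probes that measure curvature.** With probability $\beta$ the round is a *probe*. A probe draws a design and then a Gaussian proposal $X$. Given the design, $\zeta_i=L_i(X-\mu)$ has a law $\mathcal N(\nu_i,A_i^2)$ with $A_i\succeq0$. Each agent also has a weight $\omega_i$ determined by the design. There are two options.

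*Probe A (any pattern).* Draw a Poisson process $\{(\lambda_k,x_{(k)})\}$ on $[e^{-3\ell},\ell^{-3}]\times\mathcal L$ with intensity $\ell^{-8}\lambda^{-2}d\lambda\otimes\pi$. With independent standard Gaussian numbers $z_{(k)}$, propose
$$X=\mu+\sum_k\lambda_k\big(1+z_{(k)}/\ell\big)\big(x_{(k)}-\mu\big).$$
Agent $i$ calls a point *large* if $\lambda_ka_i(u_k)>\ell^{-5}$, where $u_k=P_ix_{(k)}$. Let $\bar n_i$ be the expected number of large points.

- If there is exactly one large point and it satisfies $\lambda_ka_i(u_k)\le e\ell^{-5}$, set $\omega_i=e^{\bar n_i}\log(\ell^2a_i(u_k))$.
- If there is no large point, let $\omega_i$ be the constant that makes $\mathbb E\omega_i=1$.
- Otherwise set $\omega_i=0$.

For this probe, put $\rho=\ell^{-12}$ and $b'=(1-\beta)b$.

*Probe B (small width).* Choose $\Sigma\succeq0$ such that
$$\operatorname{tr}(L_i\Sigma L_i^T)\le1\quad\text{and}\quad L_i\Sigma L_i^T\succeq(\ell^{10}w)^{-1}I\qquad\text{for all }i.\tag{5}$$
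Lemma 5 shows that such a matrix exists. Propose $X\sim\mathcal N(\mu,\gamma^2(\Sigma+UU^T))$. Put $\omega_i=1$, $\rho=\ell^{-18}w^{-1/2}$ and $b'=\beta+(1-\beta)b$.

For either option, call the design *regular for $i$* if $\|\nu_i\|\le r/2$ and $\rho I\preceq A_i\preceq\frac r{2\ell}I$. If it is regular and $\|A_i^{-1}(\zeta_i-\nu_i)\|\le\ell$, set $\hat\sigma_i(u)=\omega_iY_ik_i(u)$, where
$$k_i(u)=\big(1+\langle\chi_i(u),\zeta_i\rangle\big)\big(1+s_i+\langle A_i^{-2}(\zeta_i-\nu_i),\bar u-\zeta_i\rangle\big)-\langle\chi_i(u),\bar u-\zeta_i\rangle .$$
Otherwise set $\hat\sigma_i=0$. The loss estimate is $c_{t,i}=(b'/\beta)\hat\sigma_i$.

> **Algorithm 1.** Parameters: $C,b,\beta,\eta$ and the choice of probe. Set $y_1=0$. For $t=1,\dots,T$:
>
> 1. Compute $(\pi,U)$ from (3).
> 2. With probability $\beta$ draw $X$ from the probe. Otherwise draw it from (4).
> 3. If $X\in\mathcal X$, apply $x_t=X$ and form the estimates $c_{t,i}$. Otherwise apply $x_t=\mu$ and set all loss estimates to zero.
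> 4. Let $\hat g_t$ be the average observed constraint vector. Let $y_{t+1}$ be the projection of $y_t+\frac C{2\sqrt T}\hat g_t$ onto $\{y\ge0:\|y\|\le C\}$.

On the network, the agents relay all observations and run $D+1$ independent copies of Algorithm 1 in rotation. Each copy is tuned to its own horizon. Its observations reach everyone before its next turn, so every agent can compute the same joint action and apply its own block.

*Remark 2.* The program (3) has exponentially many variables in $d$. Our results concern regret, and we make no claim about running time.

## 4 Convergence Analysis

For a copy with horizon $T$, set $\eta=\ell^{-21}b/\sqrt T$ and use

- Probe A with $b=T^{-1/10}$ and $\beta=T^{-2/5}$, if $w>T^{3/10}$;
- Probe B with $b=\beta=w^{-1/3}$, if $w\le T^{3/10}$.

For the total horizon $T$, define
$$\mathcal R=(s\log N)^{23}\min\Big\{(D+1)^{2/5}T^{3/5},\ w^{1/3}\sqrt{(D+1)T}\Big\}.$$
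The exponent 23 has not been optimized. Proofs are given in Section 6.

**Theorem 1.** *Suppose Assumptions 1–3 hold, and let $C\ge0$. Every action applied by the networked algorithm lies in $\mathcal X$. For every admissible $x$,*
$$\mathbb E\big[\mathrm{Reg}(x)+C\cdot\mathrm{Vio}\big]=O\big((1+C)\,\mathcal R\big),$$
*with an absolute implied constant.*

**Corollary 1.** *Suppose in addition that the functions do not depend on $t$, and that the problem*
$$\min_{x\in\mathcal X}\ \frac1n\sum_if_i(P_ix)\quad\text{subject to}\quad\frac1n\sum_ig_i(P_ix)\le0$$
*has an optimal primal-dual pair $(x^*,y^*)$ with $\|y^*\|\le C-1$. Then $\mathbb E\,\mathrm{Reg}(x^*)$ and $\mathbb E\,\mathrm{Vio}$ are both at most $O(C\mathcal R)$. The average action has expected objective gap and constraint violation at most $O(C\mathcal R/T)$.*

*Remark 3.* The factor $\sqrt{DT}$ is necessary already for $s=2$ and $w=1$. Take a path of $n\le T$ agents with actions in $[-1,1]$. Give the far half of the agents the cost $\epsilon_tx^1$, and give the others cost zero. Let the random signs $\epsilon_t$ be constant on blocks of length $\lfloor n/2\rfloor$ and independent between blocks. Agent 1 cannot learn a sign before its block ends, so the expected cost is zero. The best fixed action has expected cost $-\Omega(\sqrt{nT})$.

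## 5 Conclusion

For convex local functions of few known linear forms, with noise independent of the actions, we obtained regret of order $T^{3/5}$ per agent for every interaction pattern. For bounded branch-width we obtained order $\sqrt T$. Apart from the communication delay, these two bounds depend only polylogarithmically on the size of the system. We have not proved $\sqrt T$ for all patterns, nor a lower bound excluding it. Other open problems are efficient computation and the case in which only the average cost is convex.

## 6 Supplementary Materials

Until the final proof we consider one copy of Algorithm 1, and within a round we condition on the past.

An event is *rare* if its probability is at most $e^{O(\ell)-\Omega(\ell^2)}$, with constants independent of $c_0$. For example, it is rare for a standard Gaussian vector of dimension at most $s$ to have norm above $\ell$. By Cauchy–Schwarz, a variable with $L^2$ norm $e^{O(\ell)}$ contributes at most $\varepsilon:=e^{-\ell}$ to an expectation on a rare event. All variables that we modify on rare events have such a norm, by Lemmas 1 and 2.

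### 6.1 Some Auxiliary Lemmas

**Lemma 1.** *Fix $i$ and drop it from the notation.*

*(a) $\sum_uh(p(u))a(u)\le\ell$, and $\max\{1/\ell,\|\bar u\|\}\le a(u)\le e^{2\ell}$.*

*(b) $\|\chi(u)\|\le2\ell$. For every $\zeta$, the weights $p(u)(1+\langle\chi(u),\zeta\rangle)$ sum to one, and the corresponding weighted sum of $\bar u$ is $\zeta$.*

*(c) $\Phi$ is concave and differentiable, and it varies by at most $\ell^2$ over the allowed marginals. With $\mathrm{kl}(q,p)=q\log(q/p)-q+p$,*
$$\Phi(p')\le\Phi(p)+\langle\nabla\Phi(p),p'-p\rangle-\sum_ua(u)\,\mathrm{kl}(p'(u),p(u)).$$

*Proof.* Write $h_u=h(p(u))$. The vectors $\tilde u$ span $\mathbb R^{s_i+1}$, so the objective defining $\Phi$ is coercive. It is also strictly convex. By polar decomposition, its minimizer is optimal among all matrices of positive determinant. Differentiating along $(I+tE)Q$ gives
$$\sum_u\frac{h_u}{a(u)}\,Q\tilde u\tilde u^TQ=I .$$
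Taking traces gives $\sum_uh_ua(u)=s_i+1\le\ell$, and therefore $a(u)\le e^{2\ell}$. By Cauchy–Schwarz, every affine function $\phi$ satisfies
$$\phi(u)^2\le a(u)^2\sum_{u'}\frac{h_{u'}}{a(u')}\phi(u')^2 .$$
Taking $\phi(u)=\langle\theta,\bar u\rangle$ gives $\|\bar u\|\le a(u)$. Taking $\phi=1$ gives $1/a(u)\le\sqrt W$, where $W=\sum_uh_u/a(u)$. Then $W\le\ell\sqrt W$ by (1), so $a(u)\ge1/\ell$. This proves (a).

Part (b) follows from (1), part (a), and the identities $\mathbb E_p\chi=\mathbb E_p\bar u=0$ and $\mathbb E_p[\bar u\chi^T]=I$.

For (c), $\Phi$ is a minimum of concave functions with a unique minimizer. Danskin's theorem gives $\nabla\Phi(p)_u=a(u)h'(p(u))$. Using the same $Q$ at $p'$ gives the displayed inequality. Using $e^{-\ell}Q$ instead, together with $h(p'(u))\le e^\ell h_u$, gives $\Phi(p')\le\Phi(p)+\ell^2$. ∎

The weights in (b) are nonnegative for $\|\zeta\|\le2r$. Hence
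$$\|\zeta\|\le2r\quad\Longrightarrow\quad\mu_i+S_i^{1/2}\zeta\in P_i\mathcal X.\tag{6}$$
In local coordinates, $\psi_i$ therefore has subgradients of norm at most $2/r=8\ell$ on $r\mathbb B$. Let $\varphi_i$ be the supremum of its tangent planes at points of $r\mathbb B$. Then $\varphi_i$ is convex and $8\ell$-Lipschitz on $\mathbb R^{s_i}$. It agrees with $\psi_i$ on $r\mathbb B$ and satisfies $\varphi_i(\bar u)\le\psi_i(u)$.

**Lemma 2.** *The set $\mathcal Q$ is compact and convex, and $\|L_iU\|_F\le\ell$ on it. Let $U^0=e^{-2\ell}[P_1^T,\dots,P_n^T]$. For every allowed $\pi$,*
$$(\pi,U^0)\in\mathcal Q\qquad\text{and}\qquad J_1(\pi,U^0)-\min J_1\le5n\ell^2 .$$
*At a minimizer of $J_t$, each $M_i$ is symmetric positive definite, with $\|M_i^{-1}\|\le e^{4\ell}$.*

*Proof.* Convexity follows from the concavity of $h$. By (2), $L_iU=\sum_u\bar u\,v_i(u)$, so Lemma 1(a) bounds its norm. Also $\|P_iU\|\le\ell N^3\le e^\ell$. The rows of the $P_i$ span $\mathbb R^d$ because $\mathcal X$ is bounded, so $\mathcal Q$ is compact.

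The lattice $\mathcal L$ contains $0$ and the points $N^{-3}e_k$. Place $N^3$ times the $k$th row of $U^0$ at $N^{-3}e_k$, and place minus their sum at $0$. Pushing this vector-valued measure forward by $P_i$ gives vectors $v_i(u)$ of norm at most $e^{-\ell}$ that satisfy (2).

Since $\det(P_iP_i^T)\ge1$ and $\|P_i\|\le N^2$, we have $P_iU_i^0\succeq e^{-3\ell}I$. Hence $\Psi(U)-\Psi(U^0)\le4ns\ell$ on $\mathcal Q$. Together with Lemma 1(c), this gives the bound on $J_1$.

Suppose $M=S+K$ with $S\succ0$ and $K\ne0$ skew-symmetric. Then
$$\det M=\det S\cdot\det(I+S^{-1/2}KS^{-1/2})>\det S .$$
Multiplying $U_i$ on the right by an orthogonal matrix preserves (2). A suitable choice makes $M_i$ symmetric positive definite with the same determinant. So $M_i$ is symmetric at a minimizer.

Finally, first-order optimality in the direction of $(\pi,U^0)$ gives $\sum_i\operatorname{tr}(M_i^{-1}P_iU_i^0)\le ns$. Thus $\|M_i^{-1}\|\le nse^{3\ell}\le e^{4\ell}$. ∎

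The vectors $Y_iz_i$ in (4) are dependent, because $Y_i$ depends on all of $z$. The next lemma controls them jointly. A random vector $\delta$ is *$\sigma$-sub-Gaussian* if $\mathbb Ee^{\langle\theta,\delta\rangle}\le e^{\sigma^2\|\theta\|^2/2}$ for all $\theta$. Such a vector is centered, and the parameters $\sigma$ add under arbitrary sums. With $z'$ an independent copy of $z$, put
$$O_\vartheta F(z)=\mathbb E_{z'}F\big(\sqrt{1-\vartheta^2}\,z+\vartheta z'\big).$$

**Lemma 3.** *Let $F_1,\dots,F_n$ be functions of $z$ with $|F_i|\le2$ and $|O_\vartheta F_i-F_i|\le4\vartheta$ for all $\vartheta\in(0,1]$. Let $K\ge1$ be an integer and $\tilde F_i=O_{2^{-K}}^2F_i$. Then $|\tilde F_i-F_i|\le8\cdot2^{-K}$, and the vector*
$$\delta(\tilde F)=\big(\tilde F_iz_i-\nabla_{z_i}\tilde F_i\big)_{i\le n}$$
*is $20K$-sub-Gaussian.*

*Proof.* The first claim holds because $O_\vartheta$ contracts the supremum norm.

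Let $|W_i|\le B$ for all $i$, and put $c=\sqrt{1-\vartheta^2}$. The vectors $z^+=cz+\vartheta z'$ and $z^-=\vartheta z-cz'$ are independent standard Gaussians. Since $\nabla_{z_i}O_\vartheta W_i=(c/\vartheta)\,\mathbb E_{z'}[W_i(z^+)z_i']$, we have
$$\delta(O_\vartheta W)_i=\vartheta^{-1}\,\mathbb E\big[W_i(z^+)z_i^-\mid z\big].$$
Given $z^+$, the vector $(W_i(z^+)z_i^-)_i$ is $B$-sub-Gaussian. By Jensen's inequality, $\delta(O_\vartheta W)$ is $(B/\vartheta)$-sub-Gaussian.

Write $O_{(k)}=O_{2^{-k}}$. These operators commute, so
$$\tilde F=O_{(0)}(O_{(0)}F)+\sum_{k<K}\big(O_{(k+1)}+O_{(k)}\big)\big(O_{(k+1)}-O_{(k)}\big)F .$$
We have $|(O_{(k+1)}-O_{(k)})F_i|\le6\cdot2^{-k}$. The sub-Gaussian parameters therefore add up to at most $2+18K$. ∎

### 6.2 A Critical Lemma for Establishing Stability

Let $(\pi,U)$ minimize $J_t$. The derivative of $J_t$ at this point in the direction of $(\pi',U')$ has the form
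$$\Lambda(\pi',U')=\Lambda_0(\pi')-\mathcal T(U'),\qquad\mathcal T(U')=\sum_i\operatorname{tr}(M_i^{-1}P_iU_i'),$$
where $\Lambda_0$ is affine. By optimality, $\Lambda\ge0$ on all of $\mathcal Q$. Lemma 1(c) gives
$$J_t(\pi',U')-J_t(\pi,U)\ge\Lambda+\mathcal D_\Phi+\mathcal D_\Psi .\tag{7}$$
Here $\mathcal D_\Phi=\sum_{i,u}a_i(u)\,\mathrm{kl}(p_i'(u),p_i(u))$, and $\mathcal D_\Psi\ge0$ is the Bregman divergence of $-\Psi$. Applying $x-1-\log x\ge x/2-1$ to eigenvalues gives
$$\mathcal T(U')\le2\mathcal D_\Psi+2ns.\tag{8}$$

**Lemma 4.** *Let $(\pi',U')\in\mathcal Q$ be random, let $\mu'$ be the mean of $\pi'$, and put $\mu_i'=P_i\mu'$. Let $\delta=(\delta_i)_i$ be 1-sub-Gaussian, with arbitrary dependence on $(\pi',U')$. For $0\le\kappa\le1$,*
$$\kappa\,\mathbb E\sum_i\langle M_i^{-1}\delta_i,\mu_i'-\mu_i\rangle\le2\,\mathbb E[\Lambda+\mathcal D_\Psi]+\kappa^2ns .$$

*Proof.* Put $\bar\pi=\mathbb E\pi'$ and
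$$V=\frac{\mathbb EU'+\kappa\,\mathbb E[\mu'\delta^T]}{1+\kappa^2/2}.$$
We claim that $(\bar\pi,V)\in\mathcal Q$. Let $v_i'(u)$ satisfy (2) for $(\pi',U')$, and define
$$v_i(u)=\frac{\mathbb Ev_i'(u)+\kappa\,\mathbb E[p_i'(u)\delta^T]}{1+\kappa^2/2}.$$
The two equalities in (2) hold for $V$, because $\mathbb E\delta=0$.

For the norm bound, write $q=p_i'(u)$ and $\bar q=\mathbb Eq$. For a unit vector $\theta$, the variational formula for entropy gives
$$\kappa\,\mathbb E[q\langle\theta,\delta\rangle]\le\mathbb E\Big[q\log\frac q{\bar q}\Big]+\bar q\log\mathbb Ee^{\kappa\langle\theta,\delta\rangle}\le h(\bar q)-\mathbb Eh(q)+\frac{\kappa^2}2\bar q .$$
Also $\|\mathbb Ev_i'(u)\|\le\mathbb Eh(q)$ and $\bar q\le h(\bar q)$. Hence $\|v_i(u)\|\le h(\bar q)$, which proves the claim.

It follows that $\Lambda_0(\bar\pi)\ge\mathcal T(V)$. Since $\Lambda_0(\bar\pi)=\mathbb E\Lambda+\mathbb E\mathcal T(U')$, this rearranges to
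$$\kappa\,\mathcal T\big(\mathbb E[\mu'\delta^T]\big)\le\Big(1+\frac{\kappa^2}2\Big)\mathbb E\Lambda+\frac{\kappa^2}2\,\mathbb E\mathcal T(U').$$
The left side is the quantity in the lemma. Now apply (8). ∎

### 6.3 Building Blocks for the Analysis of the Probes

**Lemma 5.** *A matrix $\Sigma$ satisfying (5) exists.*

*Proof.* Maximize $\tau$ subject to $\Sigma\succeq0$, $\operatorname{tr}(L_j\Sigma L_j^T)\le1$ and $L_i\Sigma L_i^T\succeq\tau I$. This semidefinite program is strictly feasible and attains its maximum. Its dual minimizes $\sum_jq_j$ over $q_j\ge0$ and $Z_i\succeq0$ with
$$\sum_i\operatorname{tr}Z_i=1,\qquad\sum_iL_i^TZ_iL_i\preceq H:=\sum_jq_jL_j^TL_j .$$
It suffices to show $\sum_jq_j\ge(\ell^{10}w)^{-1}$ at dual feasible points with all $q_j>0$.

Define block matrices by
$$\Pi_{ij}=\sqrt{q_iq_j}\,L_iH^{-1}L_j^T,\qquad K_{ij}=q_i^{-1/2}Z_i^{1/2}\Pi_{ij}.$$
Then $\Pi$ is an orthogonal projection of rank $d$, and dual feasibility gives $\|K\|\le1$.

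The vectors in the range of $\Pi$ that are supported on $I$ form a space of dimension $d-\dim V_{I^c}$. Those supported on $I^c$ form a space of dimension $d-\dim V_I$. Subtracting the projections onto these two spaces from $\Pi$ leaves rank $\mathrm{cut}(I)$. Hence the submatrix $K_{I,I^c}$ has rank at most $\mathrm{cut}(I)$.

Take a tree witnessing the width $w$. Any set of at least two leaves is split by some edge into parts of at most two thirds of its size. Splitting recursively gives a hierarchy of depth at most $\ell$. Each part is an intersection of at most $\ell$ sets of cut at most $w$. Since $\mathrm{cut}$ is nonnegative and submodular, each part has cut at most $\ell w$.

Let $\bar K$ be the $n\times n$ matrix with entries $\|K_{ij}\|$. For sibling parts $I,I'$,
$$\|\bar K_{I,I'}\|\le\|K_{I,I'}\|_F\le\sqrt{\ell w}.$$
At each level these submatrices occupy disjoint rows and columns. Summing over levels and adding the diagonal gives $\|\bar K\|\le1+\ell\sqrt{\ell w}\le\ell^2\sqrt w$.

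For a unit vector $\theta\in\mathbb R^{s_i}$, let $x_\theta=\mathbb E_{x\sim\pi}[(x-\mu)\langle\chi_i(P_ix),\theta\rangle]$. Lemma 1 gives $L_ix_\theta=\theta$ and $\|L_jx_\theta\|\le2\ell^2$ for all $j$. Since $Z_i^{1/2}L_ix_\theta=\sum_jK_{ij}\sqrt{q_j}\,L_jx_\theta$, we obtain
$$\|Z_i\|^{1/2}\le2\ell^2\sum_j\bar K_{ij}\sqrt{q_j}.$$
Squaring and summing gives $1/s\le\sum_i\|Z_i\|\le4\ell^8w\sum_jq_j$. ∎

**Lemma 6.** *For either probe, $0\le\omega_i\le4\ell$, $\mathbb E\omega_i=1$ and $\mathbb E[\omega_i\nu_i]=0$. Outside a rare event, $X\in\mathcal X$, and every $i$ with $\omega_i\ne0$ has a regular design with $A_i^2\succeq\gamma^2L_iUU^TL_i^T$.*

*Proof.* For Probe B, we have $\nu_i=0$, and (5) and Lemma 2 give $\rho I\preceq A_i\preceq2\gamma\ell I$. Feasibility follows from (6) and Assumption 1. The remaining claims hold by construction.

For Probe A,
$$\nu_i=\sum_k\lambda_k\bar u_k,\qquad A_i^2=\ell^{-2}\sum_k\lambda_k^2\bar u_k\bar u_k^T .$$

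*Weights.* Lemma 1(a) gives $\bar n_i\le\ell^{-3}\sum_up_i(u)a_i(u)\le\ell^{-2}$ and $1\le\log(\ell^2a_i(u))\le3\ell$. The case of one large point contributes at most $3\ell\bar n_i\le1$ to $\mathbb E\omega_i$. Hence $0\le\omega_i\le4\ell$.

The accepted range of $\lambda$ has logarithmic length one, so
$$\mathbb E\Big[\omega_i\sum_{\text{large}}\lambda_k\bar u_k\Big]=\ell^{-8}\sum_up_i(u)\log(\ell^2a_i(u))\,\bar u=\mathbb E\sum_{\text{large}}\lambda_k\bar u_k .$$
The other points are independent of $\omega_i$. Therefore $\mathbb E[\omega_i\nu_i]=\mathbb E\nu_i=0$.

*Upper bounds.* Let $Z$ be a sum over a Poisson process of terms in $[0,\tau]$, with $\mathbb EZ\le\tau$. Then $\mathbb Ee^{Z/\tau}\le e^{e-1}$, so the event $Z>\ell^2\tau$ is rare.

Apply this to the sum of $\lambda_ka_i(u_k)$ over the points that are not large. Its mean is at most $3\ell^{-6}$, and we take $\tau=\ell^{-5}$. If $\omega_i\ne0$, then outside a rare event the sum over all points is at most $2\ell^{-3}$. Thus $\|\nu_i\|\le2\ell^{-3}$ and $\|A_i\|\le2\ell^{-4}$.

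With $\tau=\ell^{-3}$, the same bound gives $\sum_k\lambda_k\le1/\ell$ outside a rare event. The expected number of points is at most $e^{3\ell}$, so it is also rare that some $|z_{(k)}|$ exceeds $\ell$. Outside these events, $X$ is a convex combination of $\mu$ and the $x_{(k)}$.

*Lower bound.* Keep only the points with $\lambda_ka_i(u_k)\in[\ell^{-11}/2,\ell^{-11}]$. Their terms $\lambda_k^2\bar u_k\bar u_k^T$ have norm at most $\ell^{-22}$. By (1), the mean of their sum is
$$\frac{\ell^{-19}}2\sum_u\frac{p_i(u)}{a_i(u)}\bar u\bar u^T\succeq\frac{\ell^{-20}}2I .$$
We use the matrix Chernoff bound [19]. If independent positive semidefinite $s\times s$ matrices have norms at most $\tau$ and their sum has mean at least $\kappa I$, then the sum is at least $\kappa I/2$ except with probability $se^{-\kappa/(8\tau)}$. It extends to Poisson sums by binomial approximation. So $A_i\succeq\ell^{-12}I$ outside a rare event. Finally, $\gamma\|L_iU\|\le\ell^{-12}$ by Lemma 2. ∎

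**Lemma 7.** *In a probe, $|\hat\sigma_i(u)|\le32\ell^2a_i(u)/\rho$. Up to errors $O(\varepsilon)$,*
$$\mathbb E\hat\sigma_i(u)\le\psi_i(u)\quad\text{for all }u,\qquad\mathbb E\langle\hat\sigma_i,p_i\rangle\ge\mathbb E\varphi_i(\gamma L_iUz).$$
*For Probe B, also $\mathbb E\langle\hat\sigma_i,p_i\rangle=\mathbb E\psi_i(P_ix_t)+O(\varepsilon)$.*

*Proof.* Whenever $\hat\sigma_i\ne0$, we have $\|\zeta_i\|\le r$. Then $|\langle\chi_i(u),\zeta_i\rangle|\le1/2$ and $\|\bar u-\zeta_i\|\le2a_i(u)$. This gives $|k_i(u)|\le4\ell a_i(u)/\rho$, and the first claim follows.

Condition on a regular design. The noise is centered and independent of $X$. So, after discarding rare events, $\mathbb E\hat\sigma_i(u)$ equals $\omega_i\mathbb E[\varphi_i(\zeta_i)k_i(u)]$. Gaussian integration by parts gives
$$\mathbb E[\varphi_i(\zeta_i)k_i(u)]=\mathbb E\Big[\big(1+\langle\chi_i(u),\zeta_i\rangle\big)\big(\varphi_i(\zeta_i)+\langle\nabla\varphi_i(\zeta_i),\bar u-\zeta_i\rangle\big)\Big].\tag{9}$$
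The first factor is nonnegative outside a rare event, and the second is at most $\varphi_i(\bar u)$. Hence (9) is at most $(1+\langle\chi_i(u),\nu_i\rangle)\varphi_i(\bar u)$, up to a rare-event error. Averaging over the design with weight $\omega_i$ gives $\varphi_i(\bar u)\le\psi_i(u)$, by Lemma 6.

By Lemma 1(b), the $p_i$-average of (9) is exactly $\mathbb E\varphi_i(\zeta_i)$. This gives the claim for Probe B.

For either probe, Lemma 6 shows that $\zeta_i$ is distributed as $\nu_i+\gamma L_iUz$ plus an independent centered Gaussian. Two applications of Jensen's inequality give, up to $O(\varepsilon)$,
$$\mathbb E[\omega_i\varphi_i(\zeta_i)]\ge\mathbb E[\omega_i\varphi_i(\nu_i+\gamma L_iUz)]\ge\mathbb E\varphi_i(\gamma L_iUz).\qquad∎$$

### 6.4 Bounds for a Single Round

Let $(\pi',U')$ be the next iterate, and define
$$\mathcal S_t=\eta\sum_i\langle c_{t,i},p_i-p_i'\rangle-\big[J_t(\pi',U')-J_t(\pi,U)\big].$$

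For an ordinary round, let $B_i=b\gamma L_iU$, so that $\|B_i\|_F\le r/\ell$. Let $\phi_i$ be $\varphi_i$ composed with the projection onto $r\mathbb B$. Put $F_i(z)=\phi_i(B_iz)+\xi_i$, where $\xi_i$ is the noise in $Y_i$. By (6), outside a rare event the proposal is accepted and $Y_i=F_i(z)$ for all $i$. Since $M_i$ is symmetric, the chain rule gives
$$\frac1{b\gamma}\big\langle M_i^{-1}\nabla_{z_i}F_i,\,u-\mu_i\big\rangle=\langle\nabla\phi_i(B_iz),\bar u\rangle.\tag{10}$$

**Lemma 8.** $\mathbb E\mathcal S_t\le O\big(n\ell^{41}\eta^2/b^2+n\eta\varepsilon\big)$.

*Proof.* For $|x|\le1$ we have $x(p-q)-\mathrm{kl}(q,p)\le p(e^{-x}-1+x)\le px^2$. With Lemma 1(a), this shows that
$$|c_i(u)|\le Ga_i(u)\text{ for all }i,u\ \text{ and }\ \eta G\le1\quad\Longrightarrow\quad\eta\sum_i\langle c_i,p_i-p_i'\rangle\le\mathcal D_\Phi+n\ell\eta^2G^2.\tag{11}$$

*Probes.* Take $G=32\ell^2b'/(\beta\rho)$. For Probe A, $G\le32\ell^{14}T^{3/10}$. For Probe B, $G\le64\ell^{20}\sqrt w$. In both cases $\eta G\le1$ and $\beta G^2=O(\ell^{40}/b^2)$. By (7) and (11), probes contribute $O(n\ell^{41}\eta^2/b^2)$.

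*Ordinary rounds.* Condition also on the noise. By Assumption 3, $z$ remains standard Gaussian. Scaling a vector by $c\in[0,1]$ moves its projection onto $r\mathbb B$ by at most $(1-c)r$. Therefore
$$|O_\vartheta F_i-F_i|\le\frac2r\Big(\big(1-\sqrt{1-\vartheta^2}\big)r+\vartheta\|B_i\|_F\Big)\le4\vartheta .$$
Apply Lemma 3 with $K=\ell^2$. Replacing $Y_i$ in (4) by $\tilde F_i$ changes the estimate by $O(\varepsilon)$ in expected supremum norm. Now split
$$\tilde F_iz_i=\nabla_{z_i}\tilde F_i+\delta(\tilde F)_i .$$

The first term is an average of values of $\nabla_{z_i}F_i$, multiplied by a factor in $[0,1]$. By (10), its contribution to $c_{t,i}(u)$ is at most $8\ell a_i(u)$ in absolute value. So (11) applies with $G=8\ell$.

For the second term, apply Lemma 4 to $-\delta(\tilde F)/(20\ell^2)$ with $\kappa=40\ell^2\eta(1-b)/(b\gamma)\le1$. Its expected contribution to $\eta\sum_i\langle c_{t,i},p_i-p_i'\rangle$ is at most $\mathbb E[\Lambda+\mathcal D_\Psi]+\kappa^2ns/2$.

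Adding the two bounds and subtracting (7) leaves $O(n\ell^{31}\eta^2/b^2+n\eta\varepsilon)$. ∎

**Lemma 9.** *For every distribution $p_i^*$ on $\mathcal N_i$,*
$$\mathbb E\psi_i(P_ix_t)-\langle\psi_i,p_i^*\rangle\le\mathbb E\langle c_{t,i},p_i-p_i^*\rangle+2\beta\cdot\mathbf 1\{\text{Probe A is used}\}+O(\varepsilon).$$

*Proof.* We suppress errors $O(\varepsilon)$. Let $\Delta=\mathbb E[\langle\hat\sigma_i,p_i-p_i^*\rangle\mid\text{probe}]$.

In an ordinary round, put $\zeta=B_iz$. Evaluate the tangent plane of $\varphi_i$ at $\zeta$ at the points $\bar u$ and $\zeta/b$, with weights $1-b$ and $b$. This gives
$$\varphi_i(\zeta)-\psi_i(u)\le b\big[\varphi_i(\gamma L_iUz)-\psi_i(u)\big]-(1-b)\langle\nabla\varphi_i(\zeta),\bar u\rangle .$$
Gaussian integration by parts and (10) give $\mathbb Ec_{t,i}(u)=(1-b)\langle\mathbb E\nabla\varphi_i(\zeta),\bar u\rangle$. Also $\langle c_{t,i},p_i\rangle=0$. Average over $u\sim p_i^*$ and use Lemma 7. The expected excess cost of an ordinary round is then at most
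$$b\Delta+\mathbb E[\langle c_{t,i},p_i-p_i^*\rangle\mid\text{ordinary}].$$

The expected excess cost of Probe B is at most $\Delta$, by Lemma 7. That of Probe A is at most 2. After weighting the two kinds of rounds by $1-\beta$ and $\beta$, the coefficient of $\Delta$ is $b'$. Finally, $b'\Delta=\beta\,\mathbb E[\langle c_{t,i},p_i-p_i^*\rangle\mid\text{probe}]$. ∎

*Proof of Theorem 1.* Feasibility is enforced by Step 3. Consider one copy with horizon $T$, and fix an admissible $x$.

The set $(1-1/T)x+\mathcal X/T$ contains a ball of radius $N^{-2}$, and hence a point $x'\in\mathcal L$. Let $\pi^*$ be the mixture of the point mass at $x'$, with weight $1-1/T$, and $\pi^0$, with weight $1/T$. Convexity and boundedness give $\langle\psi_{t,i},p_i^*\rangle\le\psi_{t,i}(P_ix)+4/T$.

By the definition of $\mathcal S_t$,
$$\min J_{t+1}-\min J_t=\eta\sum_i\langle c_{t,i},p_{t,i}\rangle-\mathcal S_t .$$
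Sum over $t$, use $\min J_{T+1}\le J_{T+1}(\pi^*,U^0)$, and apply Lemma 2:
$$\eta\sum_{t,i}\langle c_{t,i},p_{t,i}-p_i^*\rangle\le5n\ell^2+\sum_t\mathcal S_t .$$
The functions $\psi_{t,i}$ are determined by the past, so Lemmas 8 and 9 apply in every round. For Probe A we have $\beta T=\sqrt T/b$. Hence, for either probe,
$$\frac1n\,\mathbb E\sum_{t,i}\big[\psi_{t,i}(P_ix_t)-\psi_{t,i}(P_ix)\big]\le O\Big(\frac{\ell^2}\eta+\frac{\ell^{41}\eta T}{b^2}+\frac{\sqrt T}b\Big)=O\Big(\frac{\ell^{23}\sqrt T}b\Big).$$
Since $x$ is admissible, $y_t\ge0$ and the noise is centered, this implies
$$\mathbb E\Big[\mathrm{Reg}(x)+\sum_t\langle y_t,\hat g_t\rangle\Big]\le O\big((1+C)\ell^{23}\sqrt T/b\big).$$

Step 4 is projected gradient ascent with $\|\hat g_t\|\le2$. Its standard regret bound gives
$$C\Big\|\Big[\sum_t\hat g_t\Big]_+\Big\|\le\sum_t\langle y_t,\hat g_t\rangle+2C\sqrt T .$$
The accumulated constraint noise has expected norm at most $\sqrt T$. Moreover, $\sqrt T/b=\min\{T^{3/5},w^{1/3}\sqrt T\}$. This proves the theorem for one copy.

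Now let $T$ be the total horizon. If $T\le D+1$, the claim is trivial. Otherwise each of the $D+1$ copies has horizon at most $2T/(D+1)$. Regret is additive over the copies and violation is subadditive, which gives the stated bound. ∎

*Proof of Corollary 1.* The saddle-point inequality gives
$$\mathrm{Reg}(x^*)\ge-\|y^*\|\,\mathrm{Vio}\ge-(C-1)\,\mathrm{Vio}.$$
Thus both $\mathrm{Reg}(x^*)$ and $\mathrm{Vio}$ are at most $\mathrm{Reg}(x^*)+C\,\mathrm{Vio}$, and Theorem 1 applies. The claim about the average action follows from convexity. ∎
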